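# A Short Proof of the Prediction Convergence Rate for Nonparametric Function-on-Function Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Wang, Dong, Ma, and Wang (2022) gave the convergence rate $O_p(n^{-1}\lambda^{-1/r}+\lambda)$ for quadratically penalized least squares in nonparametric function-on-function regression. We give a short, self-contained proof for the prediction loss plus the penalty, over their whole range $\lambda\to0$, $n\lambda^{2/r}\to\infty$. As in their theorem, the true function lies in the model space, the eigenvalues grow at least like $k^r$ with $r>1$, and the eigenfunctions satisfy a fourth-moment condition. The errors have conditional mean zero and bounded conditional second moment. The proof treats the error as one more regressor, so that a single second moment controls both the noise and the random design. It also gives a finite-sample bound. The printed definition of the loss can alternatively be read as a pointwise mean square. We show that the rate is false under that reading, and that it is restored when the prediction loss dominates the pointwise loss.

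**KEYWORDS:** Convergence rate; Gram matrix; Penalized least squares; Reproducing kernel Hilbert space; Smoothing spline ANOVA

## 1. Introduction

When the response and the covariate of a regression are both curves, the response at a given time may depend on the current value of the covariate and on its entire path. Wang et al. (2022) allowed for both through the model

$$
Y_i(t)=\int_{\mathcal T} g_0(t,s,X_i(t),X_i(s))\,ds+\epsilon_i(t),\qquad i=1,\dots,n. \tag{1}
$$

They estimated $g_0$ by penalized least squares in a smoothing spline analysis of variance (SS ANOVA) space. Their main convergence result, Theorem 4.1, is that

$$
(V+\lambda J)(\hat g-g_0)=O_p(n^{-1}\lambda^{-1/r}+\lambda) \tag{2}
$$

as $\lambda\to0$ and $n\lambda^{2/r}\to\infty$. Here $V$ is a quadratic loss, $J$ is the penalty, $g_0$ lies in the model space, and the eigenvalue and moment conditions of Section 3.1 are assumed.

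Several routes lead to rates of this type. The main text of Wang et al. (2022) follows Gu and Qiu (1993) and Gu (2013, chap. 9). That route has three parts: a bias and variance calculation for an auxiliary linear estimate $\tilde g$, a lemma comparing empirical and population quadratic forms, and a bound on $\hat g-\tilde g$ obtained from derivatives of two criteria. Wang et al. (2022) add an expansion in empirical principal components. Eggermont and LaRiccia (2006), working with univariate splines, compared the criterion at the estimate and at the truth, and then used separate results for the noise and the design. Caponnetto and De Vito (2007) used regularized inverses and concentration of empirical covariance operators. Prediction rates for submodels of (1) were given by Sun et al. (2018) and Reimherr, Sriperumbudur, and Taoufik (2018). Recent work on scalar responses uses Bahadur representations (Cho and Liu 2026) or symmetrization and contraction (Kalogridis 2026).

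A notably short analysis of ridge regression is that of Mourtada and Rosasco (2022). It combines a bias–variance decomposition with exchangeability, the Sherman–Morrison identity, and operator convexity. It assumes scalar responses, bounded features, and no unpenalized subspace. Its bound also deteriorates when $n\lambda\to0$, which (2) permits if $r>2$.

Our contribution is a proof of (2) with only one stochastic estimate. We adjoin the error to the eigenfunctions as a regressor with index zero, delete the corner entry of the resulting Gram matrix, and give the new coordinate a free weight $b$. The Cauchy–Schwarz inequality then bounds all fluctuations of the criterion by one random variable, and Markov's inequality finishes the proof. There is no auxiliary estimate, normal equation, operator inverse, representer theorem, or bias–variance decomposition.

The ingredients have precedents. Comparing the criterion at $\hat g$ and $g_0$ is the familiar basic inequality (van de Geer 2000). The weighted Cauchy–Schwarz bound on a double eigen-series is how Gu (2013, chap. 9) compares quadratic forms. Catoni (2016, sec. 4.1) reduced finite-dimensional least squares to the Gram matrix of the covariate augmented by the response. What we add is the deleted corner and the free weight, which let Gu's comparison step prove the whole theorem with only two moments of the error.

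One point of interpretation matters. Wang et al. (2022) build $V$ from the expected second derivative of the least squares criterion. This expectation is a multiple of the prediction loss, and we prove (2) for that loss. Their displayed formula, however, writes the derivative as a scalar weight on $g^2$. We show that (2) is false if the formula is taken literally, and we give an additional condition under which it holds.

Section 2 describes the model space and the estimate. Section 3 states the conditions and results, and Section 4 concludes. Complete proofs follow in the Supplemental Materials, beginning with the main proof in Section S1.

## 2. Model Space and Estimation

The model space is a separable reproducing kernel Hilbert space $\mathcal M=\mathcal H_0\oplus\mathcal H_1\oplus\cdots\oplus\mathcal H_q$, where $\mathcal H_0$ has finite dimension. With $P_j$ the projection onto $\mathcal H_j$ and fixed $\theta_j>0$, the penalty is

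$$
J(g)=\sum_{j=1}^q\theta_j^{-1}\|P_jg\|_{\mathcal M}^2 .
$$

We use the same letter for a quadratic form and its bilinear form. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ without subscripts refer to $L^2(\mathcal T)$.

Define $L_i:\mathcal M\to L^2(\mathcal T)$ by

$$
(L_ig)(t)=\int_{\mathcal T}g(t,s,X_i(t),X_i(s))\,ds,
$$

so that $Y_i=L_ig_0+\epsilon_i$. We take $L_i$ to be bounded. By the closed graph theorem, this amounts to the assumption of Wang et al. (2022) that its coordinate functionals are bounded.

The pairs $(X_i,\epsilon_i)$ are iid, and we drop the index $i$ for a generic pair. We assume

$$
E(\epsilon\mid X)=0,\qquad E(\|\epsilon\|^2\mid X)\le\sigma^2<\infty. \tag{3}
$$

This includes their setting of centered, square-integrable errors independent of the covariate.

The estimate $\hat g$ is any minimizer over $\mathcal M$ of

$$
\ell_n(g)+\lambda J(g),\qquad \ell_n(g)=\frac1n\sum_{i=1}^n\|Y_i-L_ig\|^2. \tag{4}
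$$

This is their defining criterion (11), with $\lambda$ written for $\lambda/2$. For computation they project the residuals onto empirical principal components. That step drops a term which can depend on $g$, and we make no claim about the projected criterion when its minimizer differs from $\hat g$.

## 3. Statistical Properties

The assumptions of Section 2 are in force throughout.

### 3.1. Loss Function and Regularity Conditions

The second derivative of $g\mapsto\|Y-Lg\|^2$ is the bilinear form $w(h_1,h_2)=2\langle Lh_1,Lh_2\rangle$. By Parseval's identity, it is the sum of the forms $w_j$ of Wang et al. (2022). Taking its expectation and dropping a constant factor gives

$$
V(h_1,h_2)=E\langle Lh_1,Lh_2\rangle,\qquad V(h)=E\|Lh\|^2,
$$

which is taken to be finite on $\mathcal M$. Thus $V(\hat g-g_0)$ is the excess prediction error for a new curve.

**Condition 1.** $V$ is completely continuous with respect to $J$. That is, for each $\eta>0$, we have $V\le\eta J$ on the common kernel of finitely many linear functionals.

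Under Condition 1, the two forms have eigenfunctions $\psi_k\in\mathcal M$ and eigenvalues $0\le\rho_1\le\rho_2\le\cdots$ with

$$
V(\psi_j,\psi_k)=\delta_{jk},\qquad J(\psi_j,\psi_k)=\rho_k\delta_{jk}. \tag{5}
$$

Their span is dense in $\mathcal M$ when $V$ is positive definite. This is the standard expansion in which the remaining conditions are stated (Weinberger 1974). Section S4 recalls its construction and covers degenerate $V$.

**Condition 2.** There are $\beta>0$ and $r>1$ such that $\rho_k>\beta k^r$ for all large $k$.

**Condition 3.** There is $c_3<\infty$ such that $\operatorname{var}\langle L\psi_j,L\psi_k\rangle\le c_3$ for all $j,k$.

These are Conditions 1–3 of Wang et al. (2022), with $w$ acting as a bilinear form. Their summability requirement on the coefficients of $g_0$ follows from $g_0\in\mathcal M$. Their Condition 4 compares second derivatives at different points and is not needed.

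### 3.2. Convergence Results Under Prediction Loss

Write $N=\sum_{k\ge1}(1+\lambda\rho_k)^{-1}$.

**Theorem 3.1.** Suppose that $g_0\in\mathcal M$ and that (3) and Conditions 1–3 hold. For all $n\ge1$, $\lambda>0$, and $b>0$,

$$
(V+\lambda J)(\hat g-g_0)\le b+8\lambda J(g_0) \tag{6}
$$

outside an event of probability at most

$$
\frac{16c_3N^2}{n}+\frac{32\sigma^2N}{nb}. \tag{7}
$$

In particular, as $\lambda\to0$ and $n\lambda^{2/r}\to\infty$,

$$
(V+\lambda J)(\hat g-g_0)=O_p(n^{-1}\lambda^{-1/r}+\lambda).
$$

The proof is in Section S1. The two terms in (7) come from one Gram matrix. Its eigenfunction block gives the requirement $n\lambda^{2/r}\to\infty$, and its error row gives the term $n^{-1}\lambda^{-1/r}$. The choice $\lambda\asymp n^{-r/(r+1)}$ is admissible and yields the rate $n^{-r/(r+1)}$.

### 3.3. Convergence Results Under Pointwise Loss

This section concerns the other reading of the loss and is not used for Theorem 3.1. Let $\mathcal T$ have measure one. Read literally, formula (23) of Wang et al. (2022) treats $w(g)=2\|Lg\|^2$ as a scalar, and defines a constant multiple of

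$$
U(g)=E\int_{\mathcal T}\int_{\mathcal T}g^2(t,s,X(t),X(s))\,ds\,dt .
$$

Their conditions then read as follows.

- Conditions 1 and 2 refer to $U$ and to the eigenvalues of $J$ relative to $U$.
- Condition 3 bounds $\operatorname{var}\{\psi_j\psi_k\,w(g_0)\}$ uniformly, for the corresponding eigenfunctions.
- Condition 4 bounds $w(g)/w(g_0)$ above and below on a convex set containing $g_0$, $\hat g$, and the auxiliary estimate $\tilde g$. When the errors vanish, $\tilde g$ is obtained by shrinking the penalized Fourier coefficients of $g_0$ toward zero.

**Proposition 3.1.** There is an identifiable model of the form (1), with $g_0\in\mathcal M$ and $\epsilon=0$, that satisfies these four conditions with $r=4$ and has the following property. For $\lambda=n^{-4/5}$, some $c>0$, and all large $n$,

$$
U(\hat g-g_0)\ge c(\log n)^{-6}.
$$

Hence (2), which would give $O_p(n^{-4/5})$, fails for the literal loss.

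The obstruction is that integration over $s$ can almost annihilate a function that is not small. The rate holds once this is excluded.

**Corollary 3.1.** Suppose that $g_0\in\mathcal M$, that (3) holds, and that $U$ is finite and satisfies Conditions 1 and 2 in place of $V$. Suppose that its eigenfunctions satisfy $\sup_kE\iint\psi_k^4<\infty$. If also $U\le\kappa V$ on $\mathcal M$ for some $\kappa\ge1$, then, as $\lambda\to0$ and $n\lambda^{2/r}\to\infty$,

$$
(U+\lambda J)(\hat g-g_0)=O_p(n^{-1}\lambda^{-1/r}+\lambda).
$$

In concurrent models, where $g$ depends only on $t$ and $X(t)$, we have $U=V$ and may take $\kappa=1$. Sections S2 and S3 prove these two statements.

## 4. Conclusion and Discussion

Under (3) and Conditions 1–3, the prediction rate for $g_0\in\mathcal M$ follows from the second moment of one weighted Gram matrix. The argument does not use the integral form of $L_i$, so it applies equally to other iid bounded linear observations with values in a Hilbert space. It does use the fact that the criterion is quadratic, whereas the longer argument of Gu (2013) also covers other likelihoods. We have not treated the separate results of Wang et al. (2022) for the $L_1$ penalty or for individual SS ANOVA components.

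## Supplemental Materials

### S1. Proof of Theorem 3.1

Adjoin the error to the regressors by setting

$$
Z_{i0}=-\epsilon_i,\quad a_0=b,\qquad\qquad Z_{ik}=L_i\psi_k,\quad a_k=1+\lambda\rho_k\quad(k\ge1).
$$

Let $D$ be the centered Gram matrix with its corner deleted. That is, $D_{00}=0$ and, for all other $j,k\ge0$,

$$
D_{jk}=\frac1n\sum_{i=1}^n\langle Z_{ij},Z_{ik}\rangle-E\langle Z_{1j},Z_{1k}\rangle .
$$

For $j,k\ge1$, Condition 3 gives $ED_{jk}^2\le c_3/n$. By (3) and (5), $ED_{0k}^2\le E(\|\epsilon\|^2\|L\psi_k\|^2)/n\le\sigma^2/n$. Therefore

$$
S=\Bigl(\sum_{j,k\ge0}\frac{D_{jk}^2}{a_ja_k}\Bigr)^{1/2}
\qquad\text{satisfies}\qquad
ES^2\le\frac{c_3N^2}{n}+\frac{2\sigma^2N}{nb}. \tag{8}
$$

By Markov's inequality, $S\le1/4$ outside an event of probability at most (7).

Let $h=\sum_{k\ge1}h_k\psi_k$ be a finite sum, and put $h_0=1$. Then $L_i(g_0+h)-Y_i=\sum_{k\ge0}h_kZ_{ik}$. So $\ell_n(g_0+h)$ is the empirical Gram form evaluated at $(h_k)_{k\ge0}$, and $\ell_n(g_0)$ is its corner term. Their difference has mean $V(h)$ by (3). Centering and applying the Cauchy–Schwarz inequality, we get

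$$
\begin{aligned}
|\ell_n(g_0+h)-\ell_n(g_0)-V(h)|
&=\Bigl|\sum_{j,k\ge0}D_{jk}h_jh_k\Bigr|\\
&\le S\sum_{k\ge0}a_kh_k^2=S\{b+(V+\lambda J)(h)\}.
\end{aligned} \tag{9}
$$

The first and last expressions are continuous in $h$. Hence, almost surely, the inequality between them holds simultaneously for all $h\in\mathcal M$ (see Section S4 if $V$ is degenerate).

Now take $h=\hat g-g_0$ and write $d=(V+\lambda J)(h)$. Since $\ell_n(\hat g)+\lambda J(\hat g)\le\ell_n(g_0)+\lambda J(g_0)$, (9) gives

$$
V(h)+\lambda J(\hat g)\le\lambda J(g_0)+S(b+d).
$$

Together with $J(h)\le2J(\hat g)+2J(g_0)$, this yields

$$
d\le4\lambda J(g_0)+2S(b+d). \tag{10}
$$

When $S\le1/4$, (10) rearranges to (6).

Finally, Condition 2 gives, as $\lambda\to0$,

$$
N\le O(1)+\int_0^\infty\frac{dx}{1+\lambda\beta x^r}=O(\lambda^{-1/r}).
$$

Take $b=Kn^{-1}\lambda^{-1/r}$. Since $n\lambda^{2/r}\to\infty$, the bound (7) is at most $o(1)+C/K$, with $C$ independent of $n$ and $K$. As $K$ is arbitrary, the rate follows. ∎

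### S2. Proof of Proposition 3.1

Let $\mathcal T=[0,1]$ and $\epsilon=0$. With $\omega_k$ iid uniform on $[0,2\pi]$, let

$$
X(s)=\tfrac12+\sum_{k\ge1}4^{-k}\cos(2\pi ks+\omega_k)\in[0,1].
$$

Let $\mathcal M$ consist of a grand mean and an interaction between $s$ and $z=X(s)$:

$$
g(t,s,x,z)=\mu+(z-\tfrac12)\sum_{k\ge1}\gamma_k\cos(2\pi ks),\qquad J(g)=\sum_{k\ge1}k^4\gamma_k^2<\infty .
$$

Since $X(s)$ has mean $1/2$ and variance $1/30$,

$$
Lg=\mu+\frac12\sum_k4^{-k}\gamma_k\cos\omega_k,\qquad U(g)=\mu^2+\frac1{60}\sum_k\gamma_k^2 .
$$

The model is identifiable, because $Lg=0$ almost surely forces $g=0$. The eigenfunctions of $J$ relative to $U$ are $1$ and $\sqrt{60}\,(z-\frac12)\cos(2\pi ks)$, with eigenvalues $0$ and $60k^4$. So Conditions 1 and 2 hold with $r=4$.

Choose $g_0$ with $\mu=1$ and $\gamma_k=1/(2k^3)$, so that $J(g_0)=\pi^2/24<1$. Comparing (4) at $\hat g$ and $g_0$ gives $J(\hat g)\le1$ and $\ell_n(\hat g)\le\lambda$. Also $|Lg-\mu|\le J(g)^{1/2}/6$ for every $g$. The fitted residuals sum to zero because $\mu$ is unpenalized, and so $|\hat\mu-1|\le1/3$.

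The convex set $\{g:|\mu-1|\le1/3,\ J(g)\le1\}$ therefore contains $g_0$, $\hat g$, and $\tilde g$. On it, $1/2\le Lg\le3/2$, which gives Condition 4. The eigenfunctions are uniformly bounded, so Condition 3 holds as well.

Setting the derivative of (4) in $\gamma_k$ equal to zero gives

$$
2\lambda k^4|\hat\gamma_k|\le4^{-k}\ell_n(\hat g)^{1/2}\le4^{-k}\lambda^{1/2}.
$$

For $k=\lceil\log_4(1/\lambda)\rceil$, this implies $|\hat\gamma_k|\le\lambda^{1/2}$. Thus, for $\lambda=n^{-4/5}$ and large $n$,

$$
U(\hat g-g_0)\ge\frac1{60}\Bigl(\frac1{2k^3}-\lambda^{1/2}\Bigr)^2\ge c(\log n)^{-6}.
$$

This choice of $\lambda$ is admissible, since $n\lambda^{2/r}=n^{3/5}\to\infty$. ∎

### S3. Proof of Corollary 3.1

Repeat Section S1 with the eigensystem of $U$. The Jensen and Cauchy–Schwarz inequalities give

$$
V(\psi_k)\le U(\psi_k)=1,\qquad E\langle L\psi_j,L\psi_k\rangle^2\le\sup_lE\iint\psi_l^4 .
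$$

So (8) holds with this supremum as $c_3$, and (9) holds with $U+\lambda J$ on the right. Put $d=(U+\lambda J)(\hat g-g_0)$. Since $U+\lambda J\le\kappa(V+\lambda J)$, (10) becomes

$$
d\le4\kappa\lambda J(g_0)+2\kappa S(b+d).
$$

Hence $d\le b+8\kappa\lambda J(g_0)$ whenever $S\le1/(4\kappa)$. That event fails with probability at most $\kappa^2$ times (7), and the same choice of $b$ gives the rate. ∎

### S4. The Eigensystem

We record the standard construction of (5), allowing $V$ to be degenerate.

The finite seminorm $V^{1/2}$ is lower semicontinuous by Fatou's lemma, and hence continuous by Baire's theorem. Let $\mathcal K=\{g:V(g)=0\}$ and $\mathcal M'=(\mathcal K\cap\mathcal H_0)^\perp$. On $\mathcal M'$, the form $V+J$ is equivalent to the squared norm. Otherwise there would be unit vectors with $V+J\to0$. As $\mathcal H_0$ has finite dimension, a subsequence would converge to a unit vector in $\mathcal M'\cap\mathcal K\cap\mathcal H_0=\{0\}$, which is impossible.

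Let $A$ be the operator representing $V$ in the inner product $V+J$ on $\mathcal M'$. By Condition 1, its spectral subspace for $(\eta,1]$ meets a subspace of finite codimension only at zero. That spectral subspace thus has finite dimension for each $\eta>0$, and $A$ is compact. Write its positive eigenvalues as $(1+\rho_k)^{-1}$ and scale orthogonal eigenvectors so that $V(\psi_k)=1$. This gives (5). By the spectral theorem, $\mathcal K+\operatorname{span}\{\psi_k\}$ is dense in $\mathcal M$, and $\mathcal K$ is orthogonal to every $\psi_k$ under both $V$ and $J$.

Almost surely, each $L_i$ vanishes on a countable dense subset of $\mathcal K$, and so on all of $\mathcal K$. Adding an element of $\mathcal K$ to a finite sum $h$ therefore leaves the first expression in (9) unchanged and cannot decrease the last. So (9) extends to all of $\mathcal M$ in the degenerate case too. The same argument applies to $U$, because $V\le U$.
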